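# Fundamental Limits of Blind and Streaming Hypergraph Edge Partitioning under Arbitrary Independent Edge Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hypergraph edge partitioning, hyperedges are divided among $N$ groups so as to minimize the maximum vertex footprint, the largest number of vertices that one group touches. Maheri, Namboodiri and Elia showed that a *blind* partition, fixed before the hypergraph is drawn, is optimal up to a constant factor when hyperedges appear independently and all their probabilities exceed a common floor. We remove the floor and determine the price of blindness over **all** independent edge models, measuring schemes by their expected footprint. For hyperedges of size at most a fixed $d\ge2$, the worst-case ratio between the best blind partition for a model and the best offline partition is
$$(1+o(1))\,\frac{\log N}{\log\log N}\qquad (N\to\infty),$$
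however large the number of vertices. For hyperedges of unrestricted size, it is $\Theta(\log N/\log\log\log N)$. For streaming schemes that know the model, the ratio is $(1+o(1))\log N/\log\log N$ with no size restriction, and one deterministic quantity gives their optimum within a factor of $3$ for every model. Finally, for degree-corrected block models with arbitrary weights and densities, we give explicit formulas for the streaming and offline optima. These hold up to an additive $O(\log N)$ and factors that depend only on $d$ and the number of communities. The results are information-theoretic and make no claim about running time.

## I. Introduction

Many distributed computations are described by a hypergraph whose vertices are data items and whose hyperedges are tasks. A server must hold every input of every task that it runs. The division of tasks among servers therefore determines both storage and communication.

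*a) Hypergraph edge partitioning:* Partitioners differ in how much of the input they see. Offline methods inspect the entire hypergraph. Streaming methods, such as the greedy rule of PowerGraph [3], HDRF [4] and the min-max method of [5], assign each hyperedge when it arrives. Blind methods, such as hashing and the combinatorial designs of [2], [6], fix the group of every possible hyperedge in advance. We ask how much the last two classes lose.

*b) Formalization:* For a partition $\mathbf\Phi_1,\dots,\mathbf\Phi_N$ of a hyperedge set $\mathbf X$ on $n$ vertices, let $\alpha(\mathbf\Phi_b)$ be the union of the hyperedges in $\mathbf\Phi_b$. The maximum vertex footprint is
$$\pi_{\mathbf X}\triangleq\max_{b\in[N]}|\alpha(\mathbf\Phi_b)|,$$
and $\pi^\star_{\mathbf X}$ is its minimum over all partitions.

*c) The IC design and its converse:* For hyperedges of size at most $d$, the blind Interweaved-Cliques (IC) design [2], [1] achieves $\pi_{\mathbf X}=O(n/N^{1/d})$ under a mild bound on $N$. Maheri, Namboodiri and Elia [1] proved a matching converse for independently sampled hyperedges. It requires every member of the ambient space $\mathbf A$ to have probability at least of order $nN\log N/|\mathbf A|$. Under this floor the hypergraph contains a uniform random hypergraph, which already forces the bound. The floor excludes vertices of small degree and forbidden hyperedges, and in such models structure can reduce the footprint greatly.

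*d) Going beyond the probability floor:* We allow arbitrary probabilities, including $0$ and $1$, and let a blind partition depend on the model but not on the realization. The main message of [1] then survives up to a loss that depends on $N$ alone. Its worst-case value, relative to the offline optimum and as $N\to\infty$, is as follows.

| | Size at most a fixed $d\ge2$ | Unrestricted size |
|---|---|---|
| Streaming | $(1+o(1))\frac{\log N}{\log\log N}$ | $(1+o(1))\frac{\log N}{\log\log N}$ |
| Blind | $(1+o(1))\frac{\log N}{\log\log N}$ | $\Theta\big(\frac{\log N}{\log\log\log N}\big)$ |

We also determine the streaming optimum of each individual model within a factor of $3$. For degree-corrected block models with fixed $d$ and a fixed number of communities, we determine the order of the offline optimum as well, up to an additive $O(\log N)$.

*e) Positioning this work:* The converses of [1], [2], [6] concern hypergraphs that are dense, pseudorandom or above a floor. The guarantees of [5] concern planted clusters.

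The closest general results are for stochastic set cover. Grandoni et al. [7] constructed universal maps whose ratio is logarithmic in the numbers of sets and elements, and proved a lower bound of $\log/\log\log$ type in the number of sets. Gupta, Kehne and Levin [8] obtained a logarithmic ratio for non-identical distributions from a single sample. These results concern a total cost, and their ratios grow with the instance. Our objective is a maximum, and our ratios depend on neither the number of vertices nor the number of hyperedges. A $\log/\log\log$ rate also appears in prophet inequalities for maximization [9].

Several of our ideas have earlier sources. Solving sampled instances and then repairing the solution appears in [10], [8]. Our streaming converse is a form of the charging argument of [8]. Lemma 1 combines Occam's razor [11] with a greedy encoding in the spirit of Kleitman and Winston [12], and turns them into a contraction inequality that gives the sharp constant.

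## II. Problem Definition and Setup

### A. Hypergraph Model

The ambient space $\mathbf A$ consists of the nonempty subsets of $[n]$ with at most $d$ elements. The choice $d=n$ places no restriction on size. Throughout, $N\ge2$, and logarithms are natural unless a base is shown.

### B. Metrics and Objective

For a random $\mathbf X\subseteq\mathbf A$, we minimize $\mathbb E\,\pi_{\mathbf X}$ over three classes of schemes. All of them know the law of $\mathbf X$, may be randomized, and have unlimited memory and computation.

- An **offline** scheme sees $\mathbf X$. The optimum is $\pi^{\rm off}=\mathbb E\,\pi^\star_{\mathbf X}$.
- A **streaming** scheme receives the hyperedges of $\mathbf X$ one at a time and assigns each irrevocably. Arrivals follow an ordering of $\mathbf A$ that is fixed, or random and independent of $\mathbf X$. The optimum is $\pi^{\rm str}$. Our results hold for every such ordering.
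- A **blind** scheme fixes a partition $\widetilde{\mathbf\Phi}_1,\dots,\widetilde{\mathbf\Phi}_N$ of $\mathbf A$ and outputs $\mathbf\Phi_b=\widetilde{\mathbf\Phi}_b\cap\mathbf X$. The optimum is $\pi^{\rm bl}$.

As in [1], the load balance factor is $\delta_{\mathbf X}=\max_b|\mathbf\Phi_b|/\lceil|\mathbf X|/N\rceil$.

### C. Statistical Model

Each $\mathbf e\in\mathbf A$ belongs to $\mathbf X$ independently with an arbitrary probability $\varphi_{\mathbf e}\in[0,1]$. The *mass* of a family $\mathbf Y\subseteq\mathbf A$ is $\varphi(\mathbf Y)=\sum_{\mathbf e\in\mathbf Y}\varphi_{\mathbf e}$. We assume that $m\triangleq\varphi(\mathbf A)>0$, and we put
$$D\triangleq\mathbb E\max_{\mathbf e\in\mathbf X}|\mathbf e|\le d,$$
where an empty maximum is zero. Then $D\le\pi^{\rm off}\le\pi^{\rm str}\le\pi^{\rm bl}$.

A *placement* is a tuple $S=(S_1,\dots,S_N)$ of vertex sets. Unions of placements are taken group by group. Define
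$$t(S)=\max_b|S_b|,\qquad w_S(\mathbf e)=\min_b|\mathbf e\setminus S_b|,\qquad W(S)=\sum_{\mathbf e\in\mathbf A}\varphi_{\mathbf e}w_S(\mathbf e).$$
Thus $W(S)$ is the expected number of vertices needed to repair $S$, one hyperedge at a time, for a fresh sample. Our basic deterministic quantity is
$$\Lambda\triangleq\min_S\Big\{t(S)+\frac{W(S)}N\Big\}.$$

### D. Paper Organization

Section III states the results, Section IV describes the schemes, and Section V concludes. Appendix A proves the general converse and the price of blindness. Appendix B proves the explicit formulas.

## III. Main Results

Write $\kappa_N=\log N/\log\log N$. Our converse says that the footprints of any partition of one sample come close to accommodating a fresh sample.

**Lemma 1 (Converse bound).** *Let $S=(\alpha(\mathbf\Phi_b))_{b\in[N]}$ be produced by any offline scheme, and let $R=\mathbb E\sum_b|S_b|$. Then*
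$$\mathbb E\,W(S)\le2R\log(2N).\tag{1}$$
*If $S^{(r)}$ is the union of $r\ge2$ independent copies of $S$, then*
$$\mathbb E\,W(S^{(r)})\le R\Big(1+\frac{\log N}{\log r}+\frac{2\log(2N)}r\Big).\tag{2}$$

*Proof.* See Appendix A-A. ∎

Our main theorem follows. Its suprema range over all $n$ and all probability vectors $\boldsymbol\varphi$.

**Theorem 1 (Price of blindness).** *As $N\to\infty$, the following hold.*

*(a) For every fixed $d\ge2$,*
$$\sup\ \pi^{\rm bl}/\pi^{\rm off}=(1+o(1))\,\kappa_N.$$

*(b) For every fixed $d\ge2$, and also for unrestricted $d$,*
$$\sup\ \pi^{\rm str}/\pi^{\rm off}=(1+o(1))\,\kappa_N.$$

*(c) For unrestricted $d$,*
$$\sup\ \pi^{\rm bl}/\pi^{\rm off}=\Theta\Big(\frac{\log N}{\log\log\log N}\Big).$$

*Proof.* Appendix A-B derives the upper bounds from Lemma 1 and Section IV. Appendix A-C gives a bipartite graph model that attains (a) and (b). Appendix A-D attains (c) with hyperedges of size $O(\log N)$. ∎

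The next result is not asymptotic and applies to each model separately.

**Theorem 2 (Fundamental limit of streaming).** *For all $n,d,N$ and $\boldsymbol\varphi$,*
$$\tfrac13(\Lambda+D)\le\pi^{\rm str}\le3(\Lambda+D),\qquad\pi^{\rm bl}\le9(\Lambda+D)+d\log N.$$

*Proof.* Consider a streaming scheme with final footprints $S$. Let $S^{\mathbf e}$ be its footprints just before the position of $\mathbf e$ in the ordering. This placement is independent of the event $\mathbf e\in\mathbf X$. If $\mathbf e$ arrives, it adds at least $w_{S^{\mathbf e}}(\mathbf e)$ vertices to some footprint. Since $w_{S^{\mathbf e}}(\mathbf e)\ge w_S(\mathbf e)$ always holds,
$$N\,\mathbb E\,\pi_{\mathbf X}\ge\mathbb E\sum_b|S_b|\ge\sum_{\mathbf e}\varphi_{\mathbf e}\,\mathbb E\,w_{S^{\mathbf e}}(\mathbf e)\ge\mathbb E\,W(S).\tag{3}$$
Hence $\Lambda\le2\pi^{\rm str}$, and $D\le\pi^{\rm str}$ completes the lower bound.

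For the upper bounds, take a placement attaining $\Lambda$. Apply Lemma 2 below, and Lemma 3 with $J=\gamma=1$. ∎

In particular, $\pi^{\rm bl}\le27\pi^{\rm str}+d\log N$. Once the model is known and the footprint exceeds $d\log N$, remembering earlier hyperedges gains at most a constant factor.

**Corollary 1 (Offline limit for every model).** *For all $n,d,N$ and $\boldsymbol\varphi$,*
$$\frac{\Lambda+D}{2+2\log(2N)}\le\pi^{\rm off}\le3(\Lambda+D).$$
*As $N\to\infty$, the denominator can be replaced by $(1+o(1))\kappa_N$.*

*Proof.* The upper bound follows from Theorem 2. For the lower bound, apply (1) to an optimal scheme, for which $R\le N\pi^{\rm off}$, and use $D\le\pi^{\rm off}$. For the last claim, use (4) below. ∎

### A. Tighter Bounds for Degree-Corrected Models

Call a model *$K$-ordered* if $[n]$ splits into $K$ linearly ordered communities with the following property: replacing a vertex of $\mathbf e$ by an earlier vertex of the same community, not already in $\mathbf e$, never lowers $\varphi_{\mathbf e}$. This includes every degree-corrected block model
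$$\varphi_{\mathbf e}=\min\Big\{1,\ B_{\mathrm{type}(\mathbf e)}\prod_{v\in\mathbf e}\vartheta_v\Big\},$$
with arbitrary nonnegative block parameters $B$ and weights $\vartheta$, once each community is sorted by decreasing weight.

Fix an integer $t\ge d$. The *level* $a(v)$ is the least integer $a\ge0$ such that $v$ is among the first $2^at$ vertices of its community. For $\mathbf f\in\mathbf A$, put
$$\deg\mathbf f=\sum_{\mathbf e\supseteq\mathbf f}\varphi_{\mathbf e},\qquad x_{\mathbf f}=t^{|\mathbf f|-1}\deg\mathbf f,\qquad L_{\mathbf f}=1+\max_{v\in\mathbf f}a(v).$$
Let $g(0,L)=0$, and for $x>0$ let
$$g(x,L)=\min\Big\{1,\ x,\ \frac xL\log_2\Big(2+\frac Lx\Big)\Big\}.$$
This function is nondecreasing in $x$ and nonincreasing in $L$. Define
$$\Psi_0(t)=\sum_{\mathbf f\in\mathbf A}t^{1-|\mathbf f|}\min\{1,x_{\mathbf f}\},$$
$$\Psi_1(t)=\sum_v\min\{1,\deg v\}+\sum_{|\mathbf f|\ge2}t^{1-|\mathbf f|}g(x_{\mathbf f},L_{\mathbf f}),$$
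and set $\tau_i=\min_{t\ge d}\{t+\Psi_i(t)/N\}$ for $i=0,1$.

**Theorem 3 (Explicit limits).** *For every $K$-ordered model and every $N\ge2$,*
$$\pi^{\rm str}+1\asymp\tau_0,\qquad\pi^{\rm off}+\log N\asymp\tau_1+\log N,$$
*where the implied constants depend only on $d$ and $K$.*

*Proof.* See Appendix B. ∎

### B. Near-Optimal Load Balance Factor

The guarantee $\delta_{\mathbf X}\le5$ in [1] assumes equal probabilities. Our blind schemes are adapted to the model and need no such assumption.

**Proposition 1 (Load balance factor).** *Suppose that $N\to\infty$ and $m/(N\log N)\to\infty$. Then the blind schemes that give the upper bounds of Theorem 1 satisfy $\delta_{\mathbf X}\le1+o(1)$ with probability $1-o(1)$.*

*Proof.* In Appendix A-B, every part $\widetilde{\mathbf\Phi}_b$ has mass at most $(1+o(1))m/N+4$. Apply the Chernoff bound to $|\mathbf X|$ and to each $|\mathbf\Phi_b|$, and take a union bound. ∎

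### C. Examples and Remarks

**Example 1 (Uniform sampling).** Fix $d$, and give all $d$-sets the same probability and all smaller sets probability zero. Then $\Psi_0(t)\asymp\min\{n^dt^{1-d},m\}$ for $t\le n$, so
$$\pi^{\rm str}+1\asymp1+\min\{n/N^{1/d},\,m/N\}.$$
The first term of the minimum is the scaling found in [1].

**Example 2 (Heavy-tailed degrees).** Let $d=2$ and $\varphi_{ij}=\min\{1,n^{-1}(n^2/ij)^\beta\}$. Here $\beta>1$ is fixed, and $n$ is sufficiently large in terms of $N$. Write $t=xn$.

The number of pairs with $ij\le un^2$ is of order $n^2u\log(1/u)$. The summands of $\Psi_0$ saturate at $u\asymp x^{1/\beta}$, and those of $\Psi_1$ at $u\asymp(x/\log(1/x))^{1/\beta}$. Since $\beta>1$, the saturated pairs give the order of each sum. Balancing against $Nt$ yields
$$\pi^{\rm str}\asymp n\Big(\frac{\log N}N\Big)^{\beta/(2\beta-1)},\qquad\frac{\pi^{\rm str}}{\pi^{\rm off}}\asymp(\log N)^{1/(2\beta-1)}.$$
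Thus, without the floor, the exponent of the partitioning gain for graphs can take any value in $(1/2,1)$.

**Remark 1 (Scope).** Our footprint statements concern expectations, whereas the converse of [1] holds with high probability. For a general model, Corollary 1 locates the offline optimum only within a factor $O(\kappa_N)$. We close this gap only for ordered models. We do not claim that $\Lambda$ can be computed efficiently.

## IV. Achievable Schemes: Overlay and Repair

### A. The Overlay Placement

Put $\ell=\log\log N$ and $r=\lceil\ell^{-3}\log N\rceil$, with $N$ large. Draw $r$ independent samples from the model, partition each optimally, and let $S$ be the union of the resulting placements. Since $\log r\sim\ell$ and $R\le N\pi^{\rm off}$, Lemma 1 gives
$$\mathbb E\,t(S)\le r\,\pi^{\rm off},\qquad\mathbb E\,W(S)/N\le(1+o(1))\,\kappa_N\pi^{\rm off},\tag{4}$$
uniformly over all models.

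It remains to spread the repairs evenly among the groups. In the next two subsections, $S$ is any fixed placement, and we abbreviate $t=t(S)$, $W=W(S)$ and $w=w_S$. Let $b(\mathbf e)$ be an index attaining the minimum in $w(\mathbf e)$.

### B. From a Placement to a Streaming Scheme

**Lemma 2.** *Some streaming scheme satisfies*
$$\mathbb E\,\pi_{\mathbf X}\le\Big(\sqrt{W/N}+\sqrt{2(t+D)}\Big)^2\le3\,(W/N+t+D).$$

*Proof.* If $W=0$, send each $\mathbf e$ to group $b(\mathbf e)$.

Otherwise, fix $\theta>0$. For each $b$, keep one open bin that collects the arrivals with $b(\mathbf e)=b$. Once the sum of $w$ over a bin reaches $\theta$, close it and open a replacement. Assign bins to groups cyclically as they are opened.

If $C$ bins are closed, each group hosts at most $1+\lceil C/N\rceil\le2+(C-1)/N$ bins. For nonempty $\mathbf X$, let $\mathbf e^*$ be its first member in a fixed listing of $\mathbf A$ by nonincreasing $w$. Each bin touches at most $t+\theta+w(\mathbf e^*)$ vertices, and
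$$C-1\le\frac1\theta\sum_{\mathbf e\in\mathbf X\setminus\{\mathbf e^*\}}w(\mathbf e).$$
Given $\mathbf e^*$, the right side has expectation at most $W/\theta$. Therefore
$$\mathbb E\,\pi_{\mathbf X}\le\Big(2+\frac W{N\theta}\Big)(t+\theta+D).$$
Taking $\theta=\sqrt{W(t+D)/(2N)}$ gives the first inequality. The second is Cauchy–Schwarz. ∎

### C. From a Placement to a Blind Partition

We use two standard facts. First, suppose that each of $Y_1,\dots,Y_N$ is a sum of independent variables in $[0,\Delta]$ and has mean at most $\mu$. Then $\mathbb Ee^{\gamma Y_b/\Delta}\le\exp((e^\gamma-1)\mu/\Delta)$, so Jensen's inequality gives
$$\mathbb E\max_bY_b\le\frac{\Delta\log N+(e^\gamma-1)\mu}\gamma\qquad(\gamma>0).\tag{5}$$
Second, vectors in $\mathbb R^2$ of norm at most $1$ that sum to zero can be ordered so that every partial sum has norm at most $2$. This form of the Steinitz lemma holds for every norm [13].

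**Lemma 3.** *For each integer $J\ge1$, there is a blind partition whose parts have mass at most $(1+4/J)m/N+4$ and which satisfies, for all $\gamma>0$,*
$$\mathbb E\,\pi_{\mathbf X}\le(2J+1)t+2D+\frac{\min\{d,2D\}\log N+(e^\gamma-1)\mu}\gamma,\tag{6}$$
*where $\mu=(1+4/J)W/N+4D$.*

*Proof.* Call $\sum\varphi_{\mathbf e}w(\mathbf e)$, taken over a family, its *repair cost*. For each $b$, run through the hyperedges with $b(\mathbf e)=b$ and collect them into pieces. Close a piece as soon as its mass exceeds $m/(JN)$ or its repair cost exceeds $W/(JN)$. This gives at most $(2J+1)N$ pieces, and we add empty pieces to reach that number.

Since $\varphi_{\mathbf e}w(\mathbf e)\le\varphi_{\mathbf e}|\mathbf e|\le D$, each piece has mass at most $h_1=m/(JN)+1$ and repair cost at most $h_2=W/(JN)+D$. Divide these two coordinates by $h_1$ and $h_2$, subtract their averages, and apply the Steinitz lemma in the maximum norm. Give each group $2J+1$ consecutive pieces in the resulting order. Its mass is then at most $m/N+4h_1$, and its repair cost is at most $W/N+4h_2=\mu$. Moreover,
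$$|\alpha(\mathbf\Phi_b)|\le(2J+1)t+\sum_{\mathbf e\in\mathbf\Phi_b}w(\mathbf e).$$

Call $\mathbf e$ large if $w(\mathbf e)>2D$. By Markov's inequality, no large hyperedge appears with probability at least $1/2$. Considering the events on which exactly one appears gives
$$D\ge\tfrac12\sum_{\mathbf e\text{ large}}\varphi_{\mathbf e}w(\mathbf e).$$
So all large hyperedges together contribute at most $2D$ in expectation. Apply (5) to the others, with $\Delta=\min\{d,2D\}$. ∎

### D. Refinement for $\mathbf X$ by Local Completion

An offline scheme can repair several hyperedges with one new copy of a vertex. The next lemma exploits this. A collection of vertex sets *covers* a family if each member of the family lies inside one of the sets. Its *total size* is the sum of their sizes.

**Lemma 4.** *Let $a,t\ge1$ be integers, let $V$ be a set of at most $2^at$ vertices, and let $p\in[0,1]^n$ satisfy $\sum_up_u\le C_0t$. Suppose that each member $\mathbf f$ of a family $\mathbf F\subseteq\mathbf A$ has a designated vertex $v(\mathbf f)\in\mathbf f\cap V$ and a weight $s_{\mathbf f}\ge1$ such that*
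$$\prod_{u\in\mathbf f\setminus\{v(\mathbf f)\}}p_u\ge2^{-s_{\mathbf f}}.$$
*Then $\mathbf F$ has a cover by sets of size $O(t+a)$ whose total size is*
$$O\Big(2^at+\sum_{\mathbf f\in\mathbf F}\min\{1,s_{\mathbf f}/a\}\Big).$$
*The constants depend only on $d$ and $C_0$.*

*Proof.* Members of weight above $a/4$ cover themselves. For each $v\in V$, pack the remaining members with designated vertex $v$ into batches of weight at most $a/2$, so that all batches but one have weight above $a/4$. Each batch has at most $a$ members, and the number of batches is at most $2^at+4\sum_{\mathbf f}\min\{1,s_{\mathbf f}/a\}$.

Draw $2^a$ independent sets $U$, each containing every $u$ independently with probability $p_u$. Discard those larger than $2C_0t+da$. A given $U$ contains all non-designated vertices of a given batch with probability at least $2^{-a/2}$. Conditionally on this, Markov's inequality shows that $U$ is retained with probability at least $1/2$.

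Assign each batch to a retained set that contains its non-designated vertices. If there is none, let its members cover themselves. The expected cost of such failures is at most $da\exp(-2^{a/2-1})=O(1)$ per batch.

Suppose that $k$ batches are assigned to $U$. Split their designated vertices into as few sets of size at most $|U|+1$ as possible, and output the union of each with $U$. These unions have size $O(t+a)$ and total size at most $|U|+2k$. Summing over $U$ gives the claimed bound in expectation, so some outcome attains it. ∎

## V. Conclusions

Independence alone limits the value of seeing the hypergraph. For hyperedges of bounded size, it is worth a factor of at most $(1+o(1))\log N/\log\log N$ in expected footprint, and some graph models attain this factor. Large hyperedges increase the worst-case loss of blind schemes but not that of streaming schemes. For degree-corrected block models, the loss can be read from two explicit sums. We leave open a constant-factor formula for the offline optimum of an arbitrary model.

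## Appendix A: Main Proofs

### A. Proof of Lemma 1

Fix a placement $Z$. We compare $W(Z\cup S)$ with $W(Z)$.

*Step 1: Exposing the sample greedily.* Start with the placement $U=Z$. Repeatedly select the unexamined $\mathbf e\in\mathbf A$ with the largest $w_U(\mathbf e)$, breaking ties by a fixed rule, and record its price $p_{\mathbf e}=w_U(\mathbf e)$. Reveal whether $\mathbf e\in\mathbf X$. If it is, also reveal its group $b$ and replace $U_b$ by $U_b\cup\mathbf e$.

The recorded prices are nonincreasing, and $U_b\subseteq Z_b\cup S_b$ throughout. A hyperedge of $\mathbf\Phi_b$ adds at least $p_{\mathbf e}$ new vertices of $S_b$ to $U_b$. Hence
$$\sum_{\mathbf e\in\mathbf X}p_{\mathbf e}\le\sum_b|S_b|.$$
For an integer $c\ge1$, define
$$\mathbf V_c=\{\mathbf e:w_Z(\mathbf e)\ge c\},\qquad\mathbf V_c'=\{\mathbf e:w_{Z\cup S}(\mathbf e)\ge c\},\qquad\mathbf Q_c=\{\mathbf e:p_{\mathbf e}\ge c\},$$
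and let $M_c=|\mathbf Q_c\cap\mathbf X|$. We have $w_{Z\cup S}(\mathbf e)\le p_{\mathbf e}\le w_Z(\mathbf e)$, and $w_{Z\cup S}$ vanishes on $\mathbf X$. Therefore
$$\mathbf V_c'\subseteq\mathbf Q_c\setminus\mathbf X,\qquad\mathbf Q_c\subseteq\mathbf V_c.\tag{7}$$
Also,
$$\sum_c\mathbb EM_c\le R,\qquad\sum_c\varphi(\mathbf V_c)=W(Z),\qquad\sum_c\varphi(\mathbf V_c')=W(Z\cup S).\tag{8}$$

*Step 2: An exponential inequality.* Fix $c$, drop it from the notation, and put $\mathbf G=\mathbf V\setminus\mathbf Q$. We claim that, for $\beta\in\{1/2,1\}$ and $\lambda\ge1$,
$$\mathbb E\Big[(\beta/N)^M\,e^{(1-\beta)\varphi(\mathbf Q\setminus\mathbf X)}\,\lambda^{|\mathbf X\cap\mathbf G|}\,e^{-(\lambda-1)\varphi(\mathbf G)}\Big]\le1.\tag{9}$$

Stop the exposure when no unexamined hyperedge has $w_U(\mathbf e)\ge c$. All possible runs form a finite deterministic tree. Each internal node has one branch for absence and $N$ branches for presence in a specified group. A leaf determines $\mathbf Q$, $\mathbf G$ and the set $\mathbf H\subseteq\mathbf Q$ of hyperedges declared present.

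Whatever the scheme does, this leaf can be reached only if $\mathbf X\cap\mathbf Q=\mathbf H$. That event is independent of $\mathbf X\cap\mathbf G$, and for the fixed set $\mathbf G$ of this leaf we have $\mathbb E\lambda^{|\mathbf X\cap\mathbf G|}\le e^{(\lambda-1)\varphi(\mathbf G)}$. The leaf therefore contributes at most
$$\prod_{\mathbf e\in\mathbf H}\frac{\beta\varphi_{\mathbf e}}N\prod_{\mathbf e\in\mathbf Q\setminus\mathbf H}(1-\varphi_{\mathbf e})e^{(1-\beta)\varphi_{\mathbf e}}$$
to (9). This is a product of branch weights along the path to the leaf.

At a node with $\varphi_{\mathbf e}=x$, the branch weights sum to $\beta x+(1-x)e^{(1-\beta)x}$. For $\beta=1$, this equals $1$. For $\beta=1/2$, it is at most $1$, because $(1-x)e^{x/2}\le(1-x/2)^2e^{x/2}\le1-x/2$. So the products sum to at most $1$ over all leaves, which proves (9).

*Step 3: One sample.* Take $\beta=1/2$ and $\lambda=1$. Jensen's inequality and (7) give
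$$\mathbb E\,\varphi(\mathbf V')\le2\log(2N)\,\mathbb EM.$$
Summing over $c$ by (8), with $Z$ empty, proves (1).

*Step 4: Contraction.* Take $\beta=1$ and $\lambda=r$. By (7), $|\mathbf X\cap\mathbf G|=|\mathbf X\cap\mathbf V|-M$ and $\varphi(\mathbf G)\le\varphi(\mathbf V)-\varphi(\mathbf V')$. Since $\mathbf V$ is deterministic, Jensen's inequality gives
$$\varphi(\mathbf V)\log r\le\log(rN)\,\mathbb EM+(r-1)\big(\varphi(\mathbf V)-\mathbb E\,\varphi(\mathbf V')\big).$$
Sum over $c$, and put $F=R\log(rN)/\log r$. Rearranging yields
$$\mathbb E\,W(Z\cup S)-F\le\Big(1-\frac{\log r}{r-1}\Big)\big(W(Z)-F\big).$$
The contraction factor lies in $[0,1)$, and its $(r-1)$st power is at most $1/r$. Apply this inequality $r-1$ times, each time conditioning on the union $Z$ of the earlier copies. We obtain
$$\mathbb E\,W(S^{(r)})\le F+\mathbb E\,W(S)/r,$$
and (2) follows from (1). ∎

### B. Proof of Theorem 1: Upper Bounds

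Write $T=\pi^{\rm off}$, recall that $D\le T$, and use the random placement of Section IV-A.

*Part (b).* Average Lemma 2 over the placement and apply Minkowski's inequality. By (4),
$$\pi^{\rm str}\le\Big(\sqrt{(1+o(1))\kappa_NT}+\sqrt{2(r+1)T}\Big)^2=(1+o(1))\kappa_NT.$$

*Part (c).* Average (6) over the placement, with $J=\lceil\ell\rceil$. By (4),
$$\pi^{\rm bl}\le o(\kappa_NT)+\frac{\min\{d,2T\}\log N+(e^\gamma-1)(1+o(1))\kappa_NT}\gamma.\tag{10}$$
Taking $\gamma=\log\ell$ gives $\pi^{\rm bl}\le(3+o(1))T\log N/\log\ell$.

*Part (a).* If $T\ge d\ell^2$, take $\gamma=\ell^{-1/2}$ in (10). This gives $(1+o(1))\kappa_NT$.

For smaller $T$, we use the following consequence of Chebyshev's inequality:
$$\operatorname{Var}Y\le\mathbb EY\ \text{ and }\ \Pr(Y\le y)\ge\tfrac12\quad\Longrightarrow\quad\mathbb EY\le\max\{8,2y\}.\tag{11}$$
Suppose that $T<d\ell^2$. We have $|\mathbf X|\le N(\pi^\star_{\mathbf X})^d$ and $\Pr(\pi^\star_{\mathbf X}\le2T)\ge1/2$, so (11) gives $m=O(N\ell^{2d})$. Partition $\mathbf A$ greedily into $N$ parts of mass at most $m/N+1$, which is at most $\ell^{2d+1}$ for large $N$.

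Let $Y_k$ be the largest number of hyperedges of size at least $k$ in one group. Then $\pi_{\mathbf X}\le\sum_{k=1}^dY_k$. Let $m_k$ be the mass of all hyperedges of size at least $k$, and let $P_k$ be the probability that at least one of them appears. Then $\sum_kP_k=D$ and $P_k\ge1-e^{-m_k}\ge m_k/(1+m_k)$.

If $m_k\le\ell$, then $\mathbb EY_k\le m_k\le(1+\ell)P_k$. Otherwise $P_k=1-o(1)$, and (5) with $\Delta=1$ and $e^\gamma=\ell^{-2d-2}\log N$ gives $\mathbb EY_k\le(1+o(1))\kappa_N$. In both cases $\mathbb EY_k\le(1+o(1))\kappa_NP_k$. Summing over $k$ and using $D\le T$ completes the proof. ∎

### C. Proof of Theorem 1: Lower Bounds in (a) and (b)

Since $\pi^{\rm bl}\ge\pi^{\rm str}$, it suffices to construct a graph model that is hard for streaming schemes.

*The model.* Fix $0<\varepsilon<1/4$, and put
$$q=\lceil N^\varepsilon\rceil,\quad h=\lfloor N/q\rfloor,\quad L=\lceil\log N\rceil,\quad t=q^{h-1}L^h,\quad k=(1-3\varepsilon)\frac{\log N}{\log L}.$$
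The right vertices are the $qt$ pairs $(y,\omega)\in[q]^h\times[L]^h$. There are $hqt$ left vertices. Each has a label $z\in[q]^h$, and all labels occur equally often.

A left vertex $v$ with label $z$ *draws* a right vertex as follows. Choose $\omega$ uniformly. Set $y_i=z_i$ wherever $\omega_i=1$, and choose the other coordinates of $y$ independently and uniformly. Let $P(u\mid v)$ be the probability of drawing $u$.

Each left vertex makes an independent Poisson$(k)$ number of draws and is joined to the vertices drawn. The edges are then independent, with $\varphi_{vu}=1-e^{-kP(u\mid v)}$. Since $P(u\mid v)\le L^{-h}$ and $hq\sim N$, we have $m=(1-o(1))kNt$.

*An offline partition.* Index $hq$ of the groups by $[h]\times[q]$. Store $(y,\omega)$ in group $(i,y_i)$ whenever $\omega_i=1$. Each of these groups receives $t/L$ right vertices.

Call a left vertex *good* if some coordinate $i$ has $\omega_i=1$ in all of its draws. A good vertex chooses such an $i$ uniformly and sends all its edges to group $(i,z_i)$, which already stores its neighbors. By symmetry, it chooses each $i$ with probability at most $1/h$. The number of left vertices in a group is thus a sum of independent indicators with mean at most $t$. By (5) with $\gamma=1/\log N$, the expected maximum is at most $(1+o(1))t$.

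Put $k'=(1-2\varepsilon)\log N/\log L$. A vertex with at most $k'$ draws fails to be good with probability at most $\exp(-hL^{-k'})\le\exp(-N^\varepsilon/3)$. If $H$ is Poisson$(k)$, then $\mathbb E[H\mathbf 1_{H>k'}]=o(1)$. Hence the expected number of edges at vertices that are not good is $o(Nt)$. Distributing these edges evenly gives
$$\pi^{\rm off}\le(1+o(1))t.\tag{12}$$

*Small fixed sets contain little mass.* Let $\sigma=\lceil\ell^{-1/2}\log N\rceil$. Consider a set of at most $\sigma t$ vertices, with left part $A$ and right part $B$. Enlarge both parts to size exactly $\sigma t$. Choose $v$ uniformly from $A$, let $z$ be its label, and let $u$ be one draw from $v$.

The relative entropy of $z$ with respect to the uniform law is at most $\log(hqt/|A|)\le\log N$. Shearer's inequality [14] states that $\mathbb E_IH(z_I)\ge H(z)/L$ whenever a random set $I$, independent of $z$, contains each coordinate with probability $1/L$. Here $H(\cdot)$ denotes entropy. Taking $I=\{i:\omega_i=1\}$ gives
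$$\mathrm{KL}(u\,\|\,\text{uniform})=\mathbb E_I\big[|I|\log q-H(z_I)\big]\le\frac{h\log q-H(z)}L\le1.$$
The uniform measure of $B$ is $\sigma/q$. By data processing,
$$\Pr(u\in B)\log(q/\sigma)\le1+\log2<2.$$
Since $\varphi_{vu}\le kP(u\mid v)$, the edges between $A$ and $B$ have mass at most
$$k|A|\Pr(u\in B)\le\frac{2k\sigma t}{\log(q/\sigma)}=o(kt).$$
Consequently, every placement with $t(S)\le\sigma t$ has $W(S)\ge(1-o(1))kNt$.

*Conclusion.* Suppose that a streaming scheme has $\mathbb E\,\pi_{\mathbf X}\le kt$. By Markov's inequality, its final placement satisfies $t(S)\le\sigma t$ with probability at least $1-k/\sigma=1-o(1)$. Then (3) gives $\mathbb E\,\pi_{\mathbf X}\ge(1-o(1))kt$. Together with (12), this shows that
$$\pi^{\rm str}/\pi^{\rm off}\ge(1-3\varepsilon-o(1))\kappa_N.$$
Since $\varepsilon$ is arbitrary, the lower bounds follow. ∎

### D. Proof of Theorem 1: Lower Bound in (c)

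*The model.* Put
$$a=\lceil\log_2\log N\rceil,\quad t=2^a,\quad Q=(t\log N)^{a+1}=e^{O(\ell^2)},\quad\lambda=\ell^{-5}\log N.$$
The vertex set is $\mathbb F_2^s$. The possible hyperedges are its affine subspaces of dimension $a$, which we call *flats*. Their number $F_s$ satisfies
$$2^{(a+1)(s-a)}\le F_s\le4\cdot2^{(a+1)(s-a)}.$$
Choose the least $s$ with $F_s\ge\lambda NQ\log N$, and give each flat probability $p=\lambda N/F_s$. Since $F_s\le8tF_{s-1}$, we have
$$m=\lambda N,\qquad pQ\le\frac1{\log N},\qquad\log\frac1p=O(\ell^2),\qquad s-a=\Omega\Big(\frac{\log N}\ell\Big).$$

*An offline partition.* Call an affine subspace of dimension $a+1$ a *block*. A block has $2t$ vertices and contains $4t-2$ flats. Each flat lies in $\Delta=2^{s-a}-1$ blocks, and no two of these blocks share another flat.

Let $k=\lfloor\ell^{-4}\log N\rfloor$, and call a block *rich* if it contains exactly $k$ members of $\mathbf X$. Given $\mathbf e\in\mathbf X$, the blocks through $\mathbf e$ are rich independently, each with probability
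$$\rho=\binom{4t-3}{k-1}p^{k-1}(1-p)^{4t-2-k}\ge p^k=e^{-O(\ell^{-2}\log N)}.$$
Since $\log\Delta=\Omega(\ell^{-1}\log N)$, we have $\Delta\rho\ge\log k$ for large $N$.

Select each rich block independently with probability $(\log k)/(\Delta\rho)$. Given $\mathbf e\in\mathbf X$, the number of selected blocks through $\mathbf e$ is binomial with mean $\log k$. In expectation, therefore, $m(\log k)/k$ blocks are selected and at most $m/k$ hyperedges remain uncovered. Let these cover themselves. We have covered $\mathbf X$ by an expected $m(1+\log k)/k=O(N)$ sets of size at most $2t$. Distributing the sets evenly gives $\pi^{\rm off}=O(t)$.

*Blind partitions.* Fix any partition of the flats into $N$ parts, and put $L=\lfloor\log N/(12\log\ell)\rfloor$. Within each part, form as many disjoint *chunks* as possible. A chunk consists of $L$ disjoint *segments*, each containing $\lceil\ell^{-5}/p\rceil$ flats. A chunk has mass at most $2L\ell^{-5}\le\lambda/2$, and each part leaves less than one chunk unused. Hence there are at least $N$ chunks.

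Expose the segments of a chunk in order. In each segment, try to pick a member of $\mathbf X$ that has at most half of its vertices in the union $U$ of the earlier picks.

Throughout, $|U|\le t\log N$. A flat with more than half of its vertices in $U$ is the affine span of $a+1$ points of $U$, so at most $Q$ flats are ineligible. Conditionally on the past, each attempt therefore succeeds with probability at least
$$1-\exp(-\ell^{-5}+pQ)\ge\ell^{-6}.$$
All $L$ attempts succeed with probability at least $\ell^{-6L}\ge N^{-1/2}$.

Different chunks are independent, so some chunk succeeds with probability at least $1-e^{-\sqrt N}$. Its group has footprint at least $Lt/2$. Hence $\pi^{\rm bl}/\pi^{\rm off}=\Omega(\log N/\log\ell)$. ∎

## Appendix B: Additional Proofs

In this appendix, implied constants depend only on $d$ and $K$.

### A. Proof of Theorem 3: Converse

*Streaming schemes.* Let $S$ attain $\Lambda$, and put $t=\max\{d,t(S)\}$. The sets $\mathbf f$ that lie in some $S_b$ contribute at most $N\sum_{j\ge1}\binom tjt^{1-j}\le2Nt$ to $\Psi_0(t)$. For any other $\mathbf f$, every $\mathbf e\supseteq\mathbf f$ has $w_S(\mathbf e)\ge1$, so these sets contribute at most $2^dW(S)$. By Theorem 2, $\tau_0=O(\Lambda+1)=O(\pi^{\rm str}+1)$.

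*Offline schemes.* Put $t=\max\{d,\lceil4\pi^{\rm off}\rceil\}$, so that $\Pr(\pi^\star_{\mathbf X}\le t)\ge3/4$. It suffices to show that $\Psi_1(t)=O(Nt)$.

A vertex $v$ lies in some hyperedge with probability at least $\frac12\min\{1,\deg v\}$. So the first sum in $\Psi_1(t)$ is at most $2N\pi^{\rm off}$.

For the second sum, take an independent Poisson$(\varphi_{\mathbf e})$ number of copies of each $\mathbf e$. Since $1-e^{-\varphi_{\mathbf e}}\le\varphi_{\mathbf e}$, we may couple these numbers with $\mathbf X$ so that only members of $\mathbf X$ have copies. Independently give each copy of $\mathbf e$ at most one mark, choosing each nonempty $\mathbf f\subseteq\mathbf e$ with probability $2^{-d}$. The numbers $\xi_{\mathbf f}$ of copies marked $\mathbf f$ are independent Poisson variables with means $2^{-d}\deg\mathbf f$.

From now on, consider only $\mathbf f$ with $|\mathbf f|\ge2$ and $\deg\mathbf f>0$. Put
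$$y_{\mathbf f}=g(x_{\mathbf f},L_{\mathbf f})/x_{\mathbf f}\le1,\qquad\lambda_{\mathbf f}=L_{\mathbf f}y_{\mathbf f}/2.$$
We have $x_{\mathbf f}(e^{\lambda_{\mathbf f}}-1)\le2L_{\mathbf f}$. Indeed, if $x_{\mathbf f}\le L_{\mathbf f}$, this follows from $e^{\lambda_{\mathbf f}}\le2+L_{\mathbf f}/x_{\mathbf f}$. Otherwise it follows from $\lambda_{\mathbf f}\le L_{\mathbf f}/(2x_{\mathbf f})\le1/2$.

For a vertex set $U$ with $|U|\le t$, let
$$Z(U)=\sum_{\mathbf f\subseteq U}\lambda_{\mathbf f}\xi_{\mathbf f},\qquad L(U)=\sum_{v\in U}(1+a(v)).$$
Charging each $\mathbf f$ to one of its vertices of highest level gives
$$\log\mathbb Ee^{Z(U)}\le\sum_{\mathbf f\subseteq U}2L_{\mathbf f}t^{1-|\mathbf f|}\le2L(U)\sum_{j\ge2}\frac1{(j-1)!}\le4L(U).$$
At most $K2^at$ vertices have level $a$, so
$$\sum_Ue^{-L(U)}\le\exp\Big(\sum_ve^{-1-a(v)}\Big)\le e^{2Kt}.$$
Apply Markov's inequality to $\sum_Ue^{Z(U)-5L(U)}$. With probability at least $3/4$,
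$$Z(U)\le5L(U)+4Kt\qquad\text{for all }U\text{ with }|U|\le t.\tag{13}$$

We now sum over scales, as in standard chaining arguments [15]. Apply (13) to $\{v\in U:1+a(v)\le2^i\}$, multiply by $2^{-i}$, and sum over $i\ge0$. For every $L\ge1$, we have $1\le L\sum_{i:\,2^i\ge L}2^{-i}\le2$. Therefore
$$\tfrac12\sum_{\mathbf f\subseteq U}y_{\mathbf f}\xi_{\mathbf f}\le10|U|+8Kt\le18Kt.$$

If also $\pi^\star_{\mathbf X}\le t$, then $N$ sets of size at most $t$ cover every $\mathbf f$ with $\xi_{\mathbf f}>0$. Hence $Y=\sum_{\mathbf f}y_{\mathbf f}\xi_{\mathbf f}$ is at most $36KNt$ with probability at least $1/2$. Since $y_{\mathbf f}\le1$, we have $\operatorname{Var}Y\le\mathbb EY$, and (11) gives $\mathbb EY=O(Nt)$. The second sum in $\Psi_1(t)$ equals $2^d\,\mathbb EY$. Thus $\tau_1=O(\pi^{\rm off}+1)$. ∎

### B. Proof of Theorem 3: Achievability

Fix $t\ge d$. Store the at most $Kt$ vertices of level $0$ in every group, and delete them from all hyperedges. It remains to cover the resulting *reduced* hyperedges. Sets of size at most $M$ and total size $\Sigma$ can be distributed greedily among the groups so that each group receives at most $M+\Sigma/N$ vertices.

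*Step 1: Boxes.* A *class* consists of the vertices of one community at one level. A *box* $\mathbf B$ consists of all $j$-sets whose vertices come from a specified multiset of $j$ classes of positive level. We consider only nonempty boxes.

List the classes of $\mathbf B$ so that their levels satisfy $a_1\le\dots\le a_j$, and call the last one the *top class*. Put
$$a=a_j,\quad s=\sum_{i<j}a_i,\quad L=a+1,\quad x=\max_{\mathbf f\in\mathbf B}x_{\mathbf f},\quad\nu=2^{s+a}t.$$
All these quantities depend on $\mathbf B$. The hyperedges that reduce to members of $\mathbf B$ have mass at most $\nu x$. Alternatively, we can *tile* the entire box. Cut its $i$th class into $2^{a_i}$ parts of size at most $t$, and take every union of one part for each $i$. The tiles have size at most $dt$ and total size at most $d\nu$.

*Step 2: Comparison with the formulas.* Replacing $v\in\mathbf f$ by an earlier vertex $v'\notin\mathbf f$ of the same community cannot decrease $\deg\mathbf f$. To see this, map each $\mathbf e\supseteq\mathbf f$ to itself if $v'\in\mathbf e$, and otherwise replace $v$ by $v'$. This map is injective and does not decrease probabilities.

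Let $\mathbf B'$ be the family obtained by lowering every class of $\mathbf B$ by one level. Each member of $\mathbf B'$ arises from each member of $\mathbf B$ by such replacements, performed in increasing order within each community. So $x_{\mathbf f}\ge x$ and $L_{\mathbf f}\le L$ for all $\mathbf f\in\mathbf B'$.

The $i$th lowered class has at least $\max\{d,2^{a_i-2}t\}$ vertices, which gives $t^{1-j}|\mathbf B'|\ge(4d)^{-d}\nu$. Different boxes give disjoint families $\mathbf B'$. Writing $c_{\mathbf B}=\nu\,g(x,L)$, we conclude that
$$\sum_{\mathbf B}\nu\min\{1,x\}=O(\Psi_0(t)),\qquad\sum_{\mathbf B:\,j\ge2}c_{\mathbf B}=O(\Psi_1(t)).\tag{14}$$

*Step 3: Streaming schemes.* Tile the boxes with $x\ge1$. Each hyperedge that reduces to a member of another box needs at most $d$ additional vertices. By (14), $\Lambda=O(t+\Psi_0(t)/N)$. Theorem 2 and $D\le d\le t$ then give $\pi^{\rm str}=O(\tau_0)$.

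*Step 4: Offline schemes.* Distinct reduced singletons cover themselves, at expected total size at most $\sum_v\min\{1,\deg v\}$. In a box with $j\ge2$, list the vertices of each member in the order of the classes, and designate the last one. We may assume that $x>0$. If $x<L/2$, then
$$g(x,L)=\min\Big\{x,\ \frac xL\log_2\Big(2+\frac Lx\Big)\Big\}\ge\frac xL.\tag{15}$$

*Case 1: $x\ge L/2$.* Here $g(x,L)=1$. Tile the box, at total size at most $d\,c_{\mathbf B}$.

*Case 2: $2^{-s}L\le x<L/2$.* Put $s'=\lceil\log_2(L/x)\rceil\le s$, and choose integers $0\le a_i'\le a_i$ with $\sum_{i<j}a_i'=s'$. For each $i<j$, cut the $i$th class into $2^{a_i-a_i'}$ parts of size at most $2^{a_i'}t$.

For each of the $2^{s-s'}$ choices of parts, apply Lemma 4 to the reduced hyperedges of $\mathbf B$ whose first $j-1$ vertices lie in the chosen parts. Take $V$ to be the top class. Let $p_u$ be the largest $2^{-a_i'}$ for which the $i$th chosen part contains $u$, or zero if there is none. Then $\sum_up_u\le dt$, and all weights may be taken equal to $s'$. By (15), the expected total size is
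$$O\big(2^{-s'}\nu+\nu x\min\{1,s'/a\}\big)=O(c_{\mathbf B}).$$
In this case we also have $2^at\le\nu x/L\le c_{\mathbf B}$.

*Case 3: $x<2^{-s}L$.* Since $s\ge1$, (15) applies. Treat together all such boxes that have the same top class $V$.

If every vertex of $V$ has degree below $1$, let their reduced hyperedges cover themselves. The expected total size is at most $d\sum_{v\in V}\deg v$, which we charge to the first sum in $\Psi_1(t)$.

Otherwise, every vertex in the class preceding $V$ has degree at least $1$. That class contributes at least $2^{a-2}t$ to the first sum in $\Psi_1(t)$. Apply Lemma 4 with $p_u=4^{-a(u)}$, so that $\sum_up_u\le2Kt$. A member of $\mathbf B$ may be given weight $2s$, and $2s\le2\log_2(L/x)$. By (15), the expected total size is $O(2^at+\sum c_{\mathbf B})$, where the sum runs over the boxes being treated. We charge the term $2^at$ to the preceding class.

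By (14), the whole cover has expected total size $O(\Psi_1(t))$. Whenever Lemma 4 was used, we had $2^at=O(\Psi_1(t))$, and hence $a=O(\log N+\Psi_1(t)/N)$. Every set in the cover therefore has size $O(t+\log N+\Psi_1(t)/N)$. Distributing the sets greedily and minimizing over $t$ gives $\pi^{\rm off}=O(\tau_1+\log N)$. ∎

## References

[1] J. Maheri, K. K. K. Namboodiri, and P. Elia, "Fundamental limits of hypergraph edge partitioning under independent edge sampling," arXiv preprint, June 2026.

[2] J. Maheri, K. K. K. Namboodiri, and P. Elia, "Universal and asymptotically optimal data and task allocation in distributed computing," arXiv:2601.05873, 2026.

[3] J. E. Gonzalez, Y. Low, H. Gu, D. Bickson, and C. Guestrin, "PowerGraph: Distributed graph-parallel computation on natural graphs," in *Proc. OSDI*, 2012.

[4] F. Petroni, L. Querzoni, K. Daudjee, S. Kamali, and G. Iacoboni, "HDRF: Stream-based partitioning for power-law graphs," in *Proc. CIKM*, 2015.

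[5] D. Alistarh, J. Iglesias, and M. Vojnović, "Streaming min-max hypergraph partitioning," in *Proc. NeurIPS*, 2015.

[6] A. Yakunin, A. Kupavskii, A. Sushin, and S. Moiseev, "Near-optimal edge partitioning via intersecting families," arXiv:2505.18026, 2025.

[7] F. Grandoni, A. Gupta, S. Leonardi, P. Miettinen, P. Sankowski, and M. Singh, "Set covering with our eyes closed," *SIAM J. Comput.*, vol. 42, no. 3, 2013.

[8] A. Gupta, G. Kehne, and R. Levin, "Set covering with our eyes wide shut," in *Proc. SODA*, 2024; arXiv:2304.02063.

[9] H. Zhang and Y. Zhang, "Optimal prophet inequality for unions of easy systems," arXiv:2611.35467, 2026.

[10] A. Gupta, M. Pál, R. Ravi, and A. Sinha, "Boosted sampling: Approximation algorithms for stochastic optimization," in *Proc. STOC*, 2004.

[11] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, "Occam's razor," *Inf. Process. Lett.*, vol. 24, 1987.

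[12] D. J. Kleitman and K. J. Winston, "On the number of graphs without 4-cycles," *Discrete Math.*, vol. 41, 1982.

[13] V. S. Grinberg and S. V. Sevast'yanov, "Value of the Steinitz constant," *Funct. Anal. Appl.*, vol. 14, 1980.

[14] F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer, "Some intersection theorems for ordered sets and graphs," *J. Combin. Theory Ser. A*, vol. 43, 1986.

[15] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.
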